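# Gossip Through Lloyd–Max Quantizers Computes the Optimal Quantization of the Network Average

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized federated learning (DFL) with Lloyd–Max (LM) quantization, each node fits the quantization levels to its own vector. The nodes therefore use different levels, and their messages are biased and discontinuous functions of their states. In this paper, we ask what a network agrees on when it gossips through such quantizers. We show that under average-preserving gossip, with no dithering and no stored copies of neighbors, the only possible limit of the messages is a globally optimal LM quantization of the true average. They converge to it geometrically whenever the step size is below an explicit threshold, and this threshold is sharp. We then design a step-adaptive version that adds one bit per message and converges whenever the optimum is unique, hence for almost every input. For all inputs, the mean excess distortion can be made $O(1/\sqrt K)$ in $K$ rounds, with no dependence on the dimension. Apart from the geometric rate, the convergence theory extends to every closed codebook, including sparse vectors and low-rank matrices. Finally, we determine the sharp asymptotics of the worst-case distortion of the limit.

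**Index Terms**—Decentralized federated learning, Lloyd–Max quantizer, quantized consensus.

## I. Introduction

DFL trains a model by alternating local updates with averaging between neighbors. Because models are large, the exchanged vectors are quantized. Chen, Liu, Chen and Wang [1] proposed LM-DFL, in which the sender applies the LM method [2], [3] to the coordinate magnitudes of the vector it transmits. This minimizes the distortion of each message. However, the vector that matters for learning is the network average, and no node holds it.

Averaging through a fixed scalar quantizer is well understood. The work in [4] analyzed an average-preserving rule with uniform quantization, and continuous-time versions were studied in [5], [6]. The closest result to ours is [7]. It shows that scalar uniform quantization leads either to consensus on the quantized average or to a small cycle around the average, depending on the inputs and weights. A similar alternative for quantized ADMM was established in [8].

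For general vector compressors, the work in [9] observed that the states of this rule oscillate, and introduced CHOCO-Gossip. That method stores running estimates of the neighbors and recovers the exact average, at a rate that deteriorates with the compression ratio. For consensus on a compact manifold, local convergence was proved in [10]. Global results were obtained in [11] by also transmitting auxiliary vectors that lie off the manifold.

None of these works determines the outcome of gossip when each node refits its quantizer in every round. One might expect a compromise between the local levels, or a poor local optimum of the nonconvex LM problem. We show that neither can be the limit. The key is to follow the messages, since the states need not reach consensus. The main contributions are as follows.

- **Exact convergence with a sharp threshold:** The messages converge to the optimal quantization of the average if the step size times the largest Laplacian eigenvalue is below a margin $\kappa$ of the average. This holds for every closed codebook. The constant cannot be improved for LM quantizers with any number of levels (Theorems 3 and 4).
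- **Step-adaptive algorithm:** One extra bit per message removes both the cycles and the need to know $\kappa$ (Theorem 5).
- **Distortion of the messages and of the limit:** We prove a dimension-free bound whose order in $K$ is optimal over codebooks (Theorem 1 and Proposition 1). We also show that the worst-case relative distortion with $s$ levels in dimension $d$ is asymptotic to $1-\tanh\xi/\xi$, where $\xi=\ln(1+d/s)/(4s)$ (Theorem 2).

Our analysis uses several classical ideas. A nearest-point map selects subgradients of a convex function [12], so the gossip rule is a nonsmooth resource allocation iteration [13]. That agreement certifies optimality is familiar from dual decomposition [14]. The margin argument resembles the perceptron bound [15], and lowering a step only upon oscillation goes back to [16].

The system model is given in Section II and LM-Gossip is designed in Section III. Section IV analyzes its performance. Section V presents the step-adaptive algorithm, Section VI discusses applications, and Section VII concludes.

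### A. Notations

We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and matrices. The all-ones vector is $\mathbf 1\in\mathbb R^N$, and $J=\mathbf 1\mathbf 1^\top/N$. The pseudoinverse of $M$ is $M^+$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$.

## II. System Model

### A. Averaging Problem

Each of $N\ge2$ nodes holds an input $x_0^{(i)}\in\mathbb R^d$, such as its model after the local updates. Define

$$u=\frac1N\sum_{i}x_0^{(i)},\qquad H=\frac1N\sum_i\|x_0^{(i)}-u\|^2 .$$

A *codebook* is a nonempty closed set $S\subset\mathbb R^d$. Its quantizer $Q(x)$ returns a point of $S$ nearest to $x$. Ties may be broken arbitrarily, and differently in every call. The optimal distortion of the average and the excess distortion of a codeword $p\in S$ are

$$D=\operatorname{dist}^2(u,S),\qquad e(p)=\|p-u\|^2-D\ge0 .$$

Throughout, $q$ denotes a point of $S$ nearest to $u$. The goal is for all nodes to find such a point while exchanging codewords.

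### B. Network

The confusion matrix $C=(c_{ij})$ is symmetric, nonnegative and doubly stochastic, and its graph is connected. Let $M=I-C$. We write $\lambda\le2$ for the largest eigenvalue of $M$, $\rho$ for its smallest positive eigenvalue, and $\chi=\lambda/\rho$. The integer $R$ is an upper bound on the diameter of the graph.

## III. LM-Gossip Design

### A. LM Quantizer

Let $1\le s<d$. The LM vector quantizer of [1] keeps the signs of a vector and replaces its magnitudes by $s$ levels chosen to minimize the squared error. We fit the levels to the empirical distribution of the magnitudes and take a global minimizer. Dynamic programming finds one in $O(sd)$ operations after sorting [17]. The resulting map $Q_L$ is the quantizer of the codebook

$$S_s=\{p\in\mathbb R^d:\ |p_1|,\dots,|p_d|\text{ take at most }s\text{ values}\}.$$

A message consists of $d$ signs, $d$ labels of $\lceil\log_2s\rceil$ bits, and $s$ levels. The levels are treated as exact real numbers.

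Fix signs $\sigma_j\in\{\pm1\}$ and a partition of the coordinates into $s$ nonempty blocks. The vectors $p$ for which $\sigma_jp_j$ is constant on each block form an $s$-dimensional subspace. The codebook $S_s$ is the union of these finitely many subspaces.

### B. Existing Update Rule

The centroid condition preserves the mean of the magnitudes, which is the computation behind the unbiasedness statement in [1, Theorem 1]. For a given $x\notin S_s$, however, $Q_L(x)$ is a deterministic vector different from $x$.

This distinction matters. With zero gradients, Algorithm 2 of [1] reduces to

$$\hat X_1=Q_L(X_1),\qquad \hat X_k=\hat X_{k-1}+Q_L(X_k-X_{k-1}),\qquad X_{k+1}=\hat X_kC .$$

Start all nodes at $x\notin S_s$ and put $v=Q_L(Q_L(x)-x)\neq0$. Since $Q_L(v)=v$, every model equals $Q_L(x)+(k-2)v$ for $k\ge2$, and thus drifts without bound. We therefore use a rule that preserves the average exactly.

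### C. LM-Gossip

In round $k$, node $i$ sends $p_k^{(i)}=Q(x_k^{(i)})$ to its neighbors and applies the rule of [4], [7] with step size $\gamma_k>0$:

$$x_{k+1}^{(i)}=x_k^{(i)}+\gamma_k\sum_jc_{ji}\big(p_k^{(j)}-p_k^{(i)}\big).\tag{1}$$

With the states and messages as columns, this reads $X_{k+1}=X_k-\gamma_kP_kM$. The average of the states remains $u$, and each node keeps a single vector between rounds. We call (1) with $Q=Q_L$ *LM-Gossip*. Unless a codebook is specified, the results below hold for every $S$.

## IV. Performance of LM-Gossip

### A. Preliminaries

**Definition 1 (Margin).** The margin $\kappa=\kappa(u)$ is the largest $t\in[0,1]$ such that

$$e(p)\ge t\|p-q\|^2\quad\text{for all }p\in S.$$

The margin is zero if $q$ is not unique. The next lemma shows that it measures how far the residual $u-q$ can be stretched without changing the optimum. It is thus a directional form of the reach of a set [18].

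**Lemma 1 (Properties of the Margin).**

1. *For $0<t<1$, a point $q\in S$ is nearest to $z=q+(u-q)/(1-t)$ if and only if it is nearest to $u$ and $\kappa(u)\ge t$.*
2. *If $S$ is a finite union of subspaces, then $\kappa(u)>0$ if and only if $q$ is unique. For almost every $u$, the point $q$ is unique and lies in exactly one of the subspaces.*
3. *If $S=S_s$ and $u$ is standard Gaussian, then $\Pr[\kappa(u)\ge t]\ge(1-t)^{d-s}$ for $0<t<1$.*

*Proof:* See Appendix A. ∎

Let $Y_k=X_k-u\mathbf 1^\top$. We define a potential, a total excess and a disagreement by

$$\Phi_k=\operatorname{Tr}(Y_kM^+Y_k^\top),\qquad E_k=\sum_ie(p_k^{(i)}),$$

$$W_k=\operatorname{Tr}(P_kMP_k^\top)=\frac12\sum_{i,j}c_{ij}\|p_k^{(i)}-p_k^{(j)}\|^2 .$$

All three are nonnegative, and $\Phi_0\le NH/\rho$.

**Lemma 2 (Energy Inequality).** *In every round, $2\langle Y_k,P_k\rangle\ge E_k$ and*

$$\Phi_{k+1}\le\Phi_k-\gamma_kE_k+\gamma_k^2W_k,\tag{2}$$

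$$W_k\le\lambda(E_k+ND),\qquad \kappa W_k\le\lambda E_k.\tag{3}$$

*Proof:* Let a node have state $x=u+y$ and message $p$. Expanding $\|x-p\|^2\le\|x-q\|^2$ gives

$$e(p)\le2\langle y,p-q\rangle .$$

The vectors $y$ sum to zero over the nodes. Hence $q$ cancels in the sum, and $E_k\le2\langle Y_k,P_k\rangle$. Since $Y_kM^+M=Y_k(I-J)=Y_k$, we have

$$\Phi_{k+1}=\Phi_k-2\gamma_k\langle Y_k,P_k\rangle+\gamma_k^2W_k,\tag{4}$$

which proves (2). Finally, $M\mathbf 1=0$ implies $W_k\le\lambda\sum_i\|p_k^{(i)}-v\|^2$ for every $v\in\mathbb R^d$. The choices $v=u$ and $v=q$ give (3). ∎

### B. Distortion of LM-Gossip

We first show that the messages are nearly optimal quantizations of the average, for all inputs.

**Theorem 1 (Distortion of the Messages).** *For a constant step $\gamma$ with $\gamma\lambda<1$,*

$$\frac1{NK}\sum_{k=0}^{K-1}\sum_i\|p_k^{(i)}-u\|^2\le\frac1{1-\gamma\lambda}\Big(D+\frac{H}{\gamma\rho K}\Big).\tag{5}$$

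*In particular, if $K\ge4\chi$ and $\gamma\lambda=\sqrt{\chi/K}$, then*

$$\frac1{NK}\sum_{k=0}^{K-1}E_k\le2(D+H)\sqrt{\chi/K}.\tag{6}$$

*Proof:* Summing (2) and using the first inequality in (3), we obtain

$$\gamma(1-\gamma\lambda)\sum_{k<K}E_k\le NH/\rho+K\gamma^2\lambda ND .$$

Both claims follow by rearranging. ∎

**Remark 1 (Influence of Topology and Quantizer).** The limiting factor $1/(1-\gamma\lambda)$ does not depend on the spectral gap, and the contraction factor of $Q$ does not enter the bound. If each call to $Q$ misses the optimal squared error by at most $\epsilon$, the same proof gives (5) with $D+\epsilon$ in place of $D$.

No deterministic protocol improves the order in (6) uniformly over codebooks, whatever memory it uses.

**Proposition 1 (Optimal Order).** *Let $n\ge2$ be a power of two, let $S$ be the standard basis of $\mathbb R^{n^2}$, and let $N=2$. Consider any deterministic protocol in which each node sends one codeword per round. Suppose that, for all unit-norm inputs, some codeword sent in the first $K$ rounds has $e(p)<1/\sqrt n$. Then $K\ge n/8$.*

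*Proof:* Take as inputs the indicators of two $n$-element sets $A$ and $B$, divided by $\sqrt n$. The $j$-th basis vector has excess $2(\max_lu_l-u_j)$. If $A\cap B\ne\emptyset$, this is at least $1/\sqrt n$ unless $j\in A\cap B$.

The nodes can therefore decide whether $A\cap B=\emptyset$ by reporting which of the $2K$ transmitted indices lie in their sets. This uses at most $4K\log_2n+4K\le8K\log_2n$ bits in total. Deterministic disjointness of $n$-subsets of a set of size $d\ge2n$ requires $\log_2\binom dn$ bits [19, Ch. 2]. For $d=n^2$, this is at least $n\log_2n$. ∎

Next we determine how large $D$ can be for the LM codebook. Let

$$\omega(d,s)=\max_{\|v\|=1}\|Q_L(v)-v\|^2,\qquad g(\xi)=\frac{\tanh\xi}{\xi}.$$

**Theorem 2 (Distortion of the Optimum).** *Put $\Lambda=\ln(1+d/s)$ and $\xi=\Lambda/(4s)$. For every integer $n\ge1$ with $2n+2\le s$,*

$$\Big(1-\frac1{4n^2}\Big)\,g\Big(\frac{\ln(d/n)}{4(s-2n-1)}\Big)\le1-\omega(d,s)\le\frac{g(\xi)}{1-1/(32s^2\Lambda)}.\tag{7}$$

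*If $s\to\infty$ and $d/s\to\infty$, at any relative speed, then*

$$\omega(d,s)\sim1-g(\xi)\qquad\text{and}\qquad1-\omega(d,s)\sim g(\xi).$$

*Proof:* See Appendix B. ∎

**Remark 2 (Comparison of Distortion Bounds).** In this limit, $\omega\sim\ln^2(d/s)/(48s^2)$ when $s\gg\ln d$, and $1-\omega\sim4s/\ln d$ when $s\ll\ln d$. For $d=10^6$ and $s=50$, the estimate $d/(12s^2)$ of [1] exceeds $33$, whereas (7) with $n=10$ gives $0.0008<\omega<0.006$.

The upper bound $O(\ln^2d/s^2)$ for $s\gtrsim\ln d$ already follows from the companders of [20], applied to the probability vector $(v_j^2)$. That work also finds the analogous constant $1/24$ for Kullback–Leibler loss under a prior, letting $s\to\infty$ first. Theorem 2 is sharp for individual vectors and covers the whole transition at $s\asymp\ln d$.

### C. Convergence of LM-Gossip

For codebooks such as $S_s$, convergence to the optimum is automatically geometric.

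**Lemma 3 (Geometric Rate).** *Let $S$ be a finite union of subspaces. Suppose that the step is eventually a constant $\gamma<2/\lambda$ and that $p_k^{(i)}\to q$ for all $i$. Then the convergence is geometric. If $q$ lies in only one of the subspaces, then $P_{k+1}=P_k(I-\gamma M)$ for all large $k$.*

*Proof:* See Appendix C. ∎

**Theorem 3 (Convergence of LM-Gossip).** *Run (1) with a constant step $\gamma>0$ from arbitrary inputs.*

1. *If the messages of every node converge, then all the limits equal one point of $S$ nearest to $u$.*
2. *If $\gamma\lambda<\kappa(u)$, then the messages of every node converge to $q=Q(u)$, and*

$$\sum_{k=0}^\infty\frac1N\sum_i\|p_k^{(i)}-Q(u)\|^2\le\frac{H}{\rho\gamma(\kappa-\gamma\lambda)}.\tag{8}$$

*For $S=S_s$, the convergence in part 2 is geometric.*

*Proof:* Suppose that $P_k\to P$. Then $Y_k/k\to-\gamma PM$. By Lemma 2,

$$0\le\langle Y_k,P_k\rangle/k\to-\gamma\operatorname{Tr}(PMP^\top).$$

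Hence $W_k\to0$, and connectivity gives $P=p\mathbf 1^\top$ with $p\in S$. From (2),

$$Ne(p)=\lim_{K\to\infty}\frac1K\sum_{k<K}E_k\le\lim_{K\to\infty}\Big(\frac{\Phi_0}{\gamma K}+\frac\gamma K\sum_{k<K}W_k\Big)=0 .$$

This proves part 1. For part 2, (2) and the second inequality in (3) give

$$\gamma\Big(1-\frac{\gamma\lambda}\kappa\Big)\sum_kE_k\le\frac{NH}\rho .$$

Since $E_k\ge\kappa\sum_i\|p_k^{(i)}-q\|^2$, we obtain (8). The last claim follows from Lemma 3. ∎

**Remark 3 (Two Phases).** Under the step condition of part 2, and for almost every input, all nodes reach the subspace of $Q_L(u)$ after finitely many rounds. From then on, the messages follow linear gossip with no further quantization error.

**Remark 4 (Role of Optimal Levels).** Part 1 fails if the normalized magnitudes are rounded to a fixed finite grid containing $0$ and $1$. For small $\epsilon$, two nodes with states $(1,\pm\epsilon)$ then both send $(\sqrt{1+\epsilon^2},0)$ forever, although their average $(1,0)$ is itself a codeword.

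**Theorem 4 (Sharpness of the Threshold).** *Let $s\ge1$, $N\ge3$, $d=N+s$, $C=J$ and $0<\gamma\le1$. There are inputs with*

$$\kappa(u)>(1-2/N)\,\gamma\lambda$$

*for which LM-Gossip is periodic and no node ever sends $Q_L(u)$.*

*Proof:* See Appendix D. ∎

Thus the condition $\gamma\lambda<\kappa$ cannot be relaxed to $\gamma\lambda<c\kappa$ for any constant $c>1$.

## V. Step-Adaptive LM-Gossip

The margin depends on the unknown average, and by Theorem 4 a small fixed step does not suffice for all inputs. We therefore adapt the step as well as the levels. The nodes lower the step only after they have observed a fixed amount of disagreement.

**Algorithm 1: Step-Adaptive LM-Gossip**

**Input:** a threshold $\theta>0$ and the diameter bound $R$.

Each node sets $m=1$ and a counter $a_i=0$. It then repeats the following window of $R$ rounds.

1. Set the flag $f_i=1$ if $a_i\ge\theta$, and $f_i=0$ otherwise.
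2. In each of the $R$ rounds:
   - send $p_k^{(i)}$ and $f_i$, and apply (1) with $\gamma_k=1/(4\sqrt m)$;
   - add $\frac12\sum_jc_{ij}\|p_k^{(i)}-p_k^{(j)}\|^2$ to $a_i$;
   - replace $f_i$ by the maximum of $f_i$ and the received flags.
3. If $f_i=1$, increase $m$ by one and reset $a_i=0$.

All flags coincide at the end of a window, so all nodes always use the same step.

**Theorem 5 (Convergence of Step-Adaptive LM-Gossip).** *Let $B=8H/\rho+\theta/2+R\lambda D$. For every codebook and all inputs, Algorithm 1 satisfies*

$$\frac1{NK}\sum_{k=0}^{K-1}E_k\le\frac{B(1+\ln K)}{\sqrt K}\qquad(K\ge1).\tag{9}$$

*If $\kappa(u)>0$, all messages converge to $Q(u)$, and the number $n$ of step changes is finite, with $n=0$ or*

$$\frac{\sqrt n}{1+\ln n}\le\frac{\lambda NB}{\kappa\theta}.\tag{10}$$

*In particular, for $S=S_s$ the messages converge geometrically to $Q_L(u)$ whenever this optimum is unique.*

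*Proof:* See Appendix E. ∎

By (10), the final step is $\Omega(\kappa/\ln(1/\kappa))$ as $\kappa\to0$ with the other parameters fixed. The algorithm thus loses at most a logarithmic factor in $\kappa$ relative to the threshold of Theorem 3.

**Remark 5 (Uniqueness Is Needed).** Take $s=1$, $N=d=2$, $C=J$ and inputs $(1,\pm y_0)$. While $y_k\neq0$, the states keep the form $(1,\pm y_k)$, with

$$y_{k+1}=y_k-\gamma_k\operatorname{sign}(y_k)(1+|y_k|)/2 .$$

These maps are finite-to-one, and there are countably many possible steps. So for all but countably many $y_0$, no $y_k$ vanishes and the two messages stay at distance at least $1$.

## VI. Applications and Discussion

### A. Other Codebooks

Lemma 1(1) gives the margins in Table I, where the denominators are assumed nonzero. Here $|u|_{(r)}$ is the $r$-th largest magnitude and $\sigma_r$ is the $r$-th largest singular value of $u$.

**Table I. Limits and margins for different codebooks**

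| Codebook | Limit $Q(u)$ | Margin $\kappa(u)$ |
|---|---|---|
| $\mathbb Z^d$ | rounded average | $1-2\Vert u-q\Vert_\infty$ |
| $S_1$ | scaled sign of the average | $d\min_j\lvert u_j\rvert/\Vert u\Vert_1$ |
| $r$-sparse vectors | top $r$ entries of the average | $1-\lvert u\rvert_{(r+1)}/\lvert u\rvert_{(r)}$ |
| Matrices of rank at most $r$ | truncated SVD of the average | $1-\sigma_{r+1}/\sigma_r$ |
| Matrices with orthonormal columns | polar factor of the average | $\min(1,\sigma_{\min})$ |

The first row is the setting of [7], up to a shift of the grid. There Algorithm 1 eliminates the cycles for every average that is not on a decision boundary. The last row gives convergence from all inputs whose average has full column rank, and the only vectors transmitted are points of the manifold.

### B. Learning a Quantized Model

Let $F=\frac1N\sum_iF_i$ be $L$-smooth and possibly nonconvex. Assume that $F\ge F_{\inf}$ and $\frac1N\sum_i\|\nabla F_i\|^2\le G^2$ on $S$. For $w\in S$, define

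$$\Gamma(w)=\|\nabla F(w)\|^2-L^2\operatorname{dist}^2\big(w-\nabla F(w)/L,\;S\big)\ge0 .$$

This quantity vanishes exactly when $w$ is nearest to $w-\nabla F(w)/L$, that is, at fixed points of centralized projected gradient descent.

Starting from a common $w_t\in S$, the nodes run $K\ge4\chi$ rounds of (1) on the inputs $w_t-\nabla F_i(w_t)/L$, with the step used in (6). A shared random seed selects one of the $NK$ messages uniformly. This message is flooded in $R$ rounds and becomes $w_{t+1}$.

**Corollary 1 (Dimension-Free Learning Rate).** *After $T(K+R)$ rounds in which only codewords are sent,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma(w_t)\le\frac{2L(F(w_0)-F_{\inf})}{T}+2G^2\sqrt{\chi/K}.$$

*Proof:* In step $t$, we have $u=w_t-\nabla F(w_t)/L$ and $D+H\le\|w_t-u\|^2+H\le G^2/L^2$. Smoothness gives

$$F(w_{t+1})-F(w_t)\le\frac L2\big(\|w_{t+1}-u\|^2-\|w_t-u\|^2\big)=\frac L2e(w_{t+1})-\frac{\Gamma(w_t)}{2L}.$$

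Bound the conditional expectation of $e(w_{t+1})$ by (6) and sum over $t$. ∎

### C. Scope

LM-Gossip computes the quantized average. When the unquantized average is required, a method with stored estimates such as [9] remains appropriate. Our exact convergence results require globally optimal levels, which the Lloyd iteration alone may miss. We report no experiments.

## VII. Conclusion

We have determined what a network computes when its nodes gossip through their own LM quantizers. The only possible limit of the messages is an optimal quantization of the true average. They reach it geometrically below a sharp step-size threshold, and one extra bit per message gives convergence whenever the optimum is unique. We have also found the sharp asymptotics of the worst-case distortion of this optimum. The main argument uses only the nearest-point property, so it applies equally to sparse, low-rank and manifold-valued messages.

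## Appendix A: Proof of Lemma 1

*Part 1.* The claim follows from the identity

$$\|p-u\|^2-\|q-u\|^2-t\|p-q\|^2=(1-t)\big(\|p-z\|^2-\|q-z\|^2\big).$$

*Part 2.* A positive margin implies uniqueness. Conversely, let $q$ be unique and let $V$ be one of the subspaces. If $q\in V$, then $q=\Pi_Vu$ and $e(p)=\|p-q\|^2$ on $V$. If $q\notin V$, the ratio $e(p)/\|p-q\|^2$ is continuous and positive on $V$ and tends to $1$ at infinity, so its infimum is positive. Hence $\kappa>0$.

For $V\ne V'$, the quadratic form $\|\Pi_Vu\|^2-\|\Pi_{V'}u\|^2$ is nonzero. So for almost every $u$, exactly one subspace attains the distance to $S$.

*Part 3.* Let $\Omega_V$ be the open set on which $V$ is the unique nearest subspace, and put $T_V=\Pi_V+(1-t)(I-\Pi_V)$. For $z\in\Omega_V$, part 1 shows that $u=T_Vz$ has margin at least $t$ and unique nearest point $\Pi_Vz$. Thus $u$ determines $z$ and $V$, and the sets $T_V\Omega_V$ are disjoint.

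Now $\det T_V=(1-t)^{d-s}$ and $\|T_Vz\|\le\|z\|$. The Gaussian measure of $T_V\Omega_V$ is therefore at least $(1-t)^{d-s}$ times that of $\Omega_V$. The measures of the sets $\Omega_V$ sum to one by part 2. ∎

## Appendix B: Proof of Theorem 2

*Left inequality.* Fix a unit vector $v$. Put $t=s-2n-1$ and $\nu=\ln(d/n)/(4t)$. We keep the signs and quantize the magnitudes $r$ in three ranges.

- Fewer than $n$ magnitudes exceed $n^{-1/2}$. Each receives its own level.
- Magnitudes $r\le d^{-1/2}$ are rounded to the nearest of the $n+1$ levels $j/(n\sqrt d)$, $0\le j\le n$. If their total energy is $\beta$, their total squared error is at most $\beta'=\min(\beta,1/(4n^2))$.
- For the other magnitudes, $\ln r$ lies in an interval of length $2\nu t$. Partition the logarithmic axis by a uniformly shifted grid of mesh $2\nu$. At most $t+1$ cells meet the interval. A cell with midpoint $\mu$ receives the level $\exp(\mu)/\cosh\nu$.

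At most $(n-1)+(n+1)+(t+1)=s$ levels are used. In the third range, $r$ is mapped to $r\exp(U)/\cosh\nu$ with $U$ uniform on $[-\nu,\nu]$, and

$$\mathbb E\Big(1-\frac{\exp U}{\cosh\nu}\Big)^2=1-\frac{2\sinh\nu}{\nu\cosh\nu}+\frac{\sinh2\nu}{2\nu\cosh^2\nu}=1-g(\nu).$$

Since $Q_L$ is at least as accurate as this random quantizer,

$$1-\|Q_L(v)-v\|^2\ge g(\nu)(1-\beta)+\beta-\beta'\ge g(\nu)(1-\beta')\ge g(\nu)\Big(1-\frac1{4n^2}\Big).$$

*Right inequality.* Let $v_j=\int_{s+j-1}^{s+j}\tau^{-1/2}\,d\tau$ for $1\le j\le d$. An optimal quantizer assigns each $v_j$ to a nearest level. As $v$ is positive and strictly decreasing, its blocks are intervals of indices, and each level is the mean of its block. A block corresponding to $[a,b]\subset[s,s+d]$ contributes

$$\frac{4(\sqrt b-\sqrt a)^2}{b-a}=4\tanh\Big(\frac14\ln\frac ba\Big)$$

to $\|Q_L(v)\|^2$. There are at most $s$ blocks, and the numbers $\ln(b/a)$ sum to $\Lambda$. Concavity of $\tanh$ on $[0,\infty)$ gives $\|Q_L(v)\|^2\le4s\tanh\xi=\Lambda g(\xi)$.

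Applying the same formula to single indices and using $\tanh z\ge z-z^3/3$, we get

$$\|v\|^2\ge\Lambda-\frac1{48}\sum_{j\ge s}j^{-3}\ge\Lambda-\frac1{32s^2}.$$

Since $Q_L(v)$ is an orthogonal projection of $v$, we have $1-\omega\le\|Q_L(v)\|^2/\|v\|^2$. This proves (7).

*Asymptotics.* Put $m=\min(s,\Lambda)\to\infty$ and $n=\lceil s/\sqrt m\rceil$. Then $n\to\infty$, $n/s\to0$ and $0\le\ln(s/n)\le\frac12\ln\Lambda$. Hence $\nu/\xi\to1$.

The functions $\ln g$ and $\ln(1-g)$ have bounded derivatives with respect to $\ln\xi$. Therefore $g(\nu)\sim g(\xi)$ and $1-g(\nu)\sim1-g(\xi)$. Moreover, for an absolute constant $c>0$,

$$1-g(\xi)\ge c\min(1,\xi^2)\ge\frac{cm^2}{16s^2}.$$

Both correction terms in (7), namely $1/(4n^2)\le m/(4s^2)$ and $1/(32s^2\Lambda)$, are thus $o(1-g(\xi))$. The two asymptotic relations follow. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal V$ be the family of those subspaces that contain $q$, and let $U$ be their span. For $V\in\mathcal V$ we have $\Pi_Vu=q$. Thus, for $x=u+y$,

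$$\Pi_Vx-q=\Pi_Vy,\qquad\operatorname{dist}^2(x,V)=\|x-q\|^2-\|\Pi_Vy\|^2 .$$

The other subspaces are at positive distance from $q$, so they contain no message for large $k$. Each message then satisfies $p-q=\Pi_Vy$, where $V\in\mathcal V$ maximizes $\|\Pi_Vy\|$. Put $y'=\Pi_Uy$. By compactness of the unit sphere of $U$, there is $\alpha>0$ such that

$$\alpha\|y'\|^2\le\|p-q\|^2=\langle y',p-q\rangle\le\|y'\|^2 .$$

Define $Y'_k=\Pi_UY_k$, $\tilde P_k=P_k-q\mathbf 1^\top$ and $\Phi'_k=\operatorname{Tr}(Y'_kM^+Y_k'^\top)$. For large $k$, we have $Y'_{k+1}=Y'_k-\gamma\tilde P_kM$. The computation leading to (4) gives

$$\Phi'_{k+1}\le\Phi'_k-\gamma(2-\gamma\lambda)\|\tilde P_k\|^2\le\big(1-\gamma(2-\gamma\lambda)\alpha\rho\big)\Phi'_k .$$

Since $\|\tilde P_k\|^2\le\|Y'_k\|^2\le\lambda\Phi'_k$, the convergence is geometric. If $\mathcal V=\{V\}$, then eventually $P_k=\Pi_VX_k$, and so $P_{k+1}=P_k(I-\gamma M)$. ∎

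## Appendix D: Proof of Theorem 4

Here $M=I-J$ and $\lambda=1$. First let $s=1$. Then $Q_L$ multiplies the sign vector by the mean magnitude. Define

$$y_t=\frac{(2t-1)\gamma}N\quad(0\le t<N),\qquad a=N+1-\sum_t|y_t| .$$

Only $y_0$ is negative. Since $\sum_t|y_t|=\gamma(1+(N-1)^2)/N<N$, we have $1<a<N+1$.

We claim that the following is an orbit. In round $k$, coordinate $j\le N$ of node $i$ equals $y_{(i+j-k)\bmod N}$, and coordinate $N+1$ equals $a$.

Every such state has mean magnitude $1$, so its message is its sign vector. In each coordinate $j\le N$, exactly one node sends $-1$, and the mean message is $1-2/N$. Rule (1) therefore maps

$$y_t\mapsto y_t-2\gamma/N=y_{t-1}\quad(t\ge1),\qquad y_0\mapsto y_0+\gamma(2-2/N)=y_{N-1}.$$

The last coordinate does not change. This proves the claim, and the orbit has period $N$.

The average is $u=(b,\dots,b,a)$ with $b=\gamma(1-2/N)>0$. Hence $q=(\ell,\dots,\ell)$, where $\ell=(Nb+a)/(N+1)$ and $b<\ell<1$. Every message has a negative entry, so none equals $q$. Furthermore,

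$$q+\frac{u-q}{1-b/\ell}=\big(0,\dots,0,(N+1)\ell\big)$$

has $q$ as a nearest codeword. Lemma 1(1) gives $\kappa(u)\ge b/\ell>\gamma(1-2/N)$.

For $s>1$, append the coordinates $A,2A,\dots,(s-1)A$ to all the vectors above. Choose $A>N+1$ with $(A-N-1)^2/2>(N+1)^3$. The original coordinates have magnitude at most $N+1$, so isolating the new ones costs at most $(N+1)^3$. Placing a new coordinate in a block with any other coordinate costs at least $(A-N-1)^2/2$.

Every optimal quantization thus reproduces the new coordinates exactly and spends one level on the original ones. The argument for $s=1$ applies unchanged. ∎

## Appendix E: Proof of Theorem 5

Put $W'_k=\min(W_k,\lambda ND)$. By (3), $W_k\le\lambda E_k+W'_k$. Since $\gamma_k\lambda\le1/2$, (2) yields

$$\Phi_{k+1}\le\Phi_k-\tfrac12\gamma_kE_k+\gamma_k^2W'_k.\tag{11}$$

Call the rounds with a given value of $m$ a *stage*. In round $k$, the counters increase by $W_k$ in total. We claim that in every stage

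$$\sum_kW'_k\le N(\theta+2R\lambda D).$$

If the stage never ends, all counters are below $\theta$ at the start of every window, so the sum is at most $N\theta$. Otherwise the stage has at least two windows, and all counters are below $\theta$ at the start of the second last one. The last two windows add at most $2R\lambda ND$. This proves the claim.

Suppose that rounds $0,\dots,K-1$ belong to stages $1,\dots,n$. Summing (11) and using $\sum_{m\le n}1/(16m)\le(1+\ln n)/16$, we obtain

$$\sum_{k<K}\gamma_kE_k\le\frac{2NH}\rho+\frac{N(\theta+2R\lambda D)(1+\ln n)}8\le\frac{NB(1+\ln n)}4.\tag{12}$$

We may take $n\le K$, and then $\gamma_k\ge1/(4\sqrt K)$. This gives (9).

Now let $\kappa>0$. In a completed stage, some counter has reached $\theta$. So $\sum_kW_k\ge\theta$ over that stage, and (3) gives $\sum_kE_k\ge\kappa\theta/\lambda$. At the end of $n$ completed stages, the left side of (12) is therefore at least

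$$\frac{\kappa\theta}\lambda\sum_{m\le n}\frac1{4\sqrt m}\ge\frac{\kappa\theta\sqrt n}{4\lambda}.$$

This proves (10), so only finitely many stages are completed. The step is eventually constant, and (12) gives $\sum_kE_k<\infty$. By Definition 1, all messages converge to $q$. For $S=S_s$, uniqueness implies $\kappa>0$ by Lemma 1(2), and Lemma 3 gives the geometric rate. ∎
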